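\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\Bin}{{\rm Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\prob}[3]{\begin{description}
\item[Name:] #1 \item[Given:] #2 \item[Question:] #3
\end{description}}

\begin{document}

\title{3-Approval/Veto Voter Control and Bribery\\ Are Easy up to Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attack on an election may aim to make the preferred candidate a winner or the unique winner, and the choice is usually treated as immaterial. Fitzsimmons and Hemaspaandra (2023) completed the classification of standard control and bribery for $k$-Approval and $k$-Veto. We ask whether the hard cases stay hard if an algorithm may answer either way when the two winner models disagree. For unweighted voters, the first hard cases of bribery and of control by replacing, adding, or deleting voters do not. For 3-Approval and 3-Veto, even with prices, we find in polynomial time an action that makes the preferred candidate a winner and costs no more than the cheapest action that makes that candidate the unique winner, whenever the latter exists. The same holds for the three problems that first become NP-complete at $k=4$. It follows that unpriced bribery for 3-Approval and 4-Veto can be solved to within one voter of optimal. Our main tool is a new rounding theorem. We also show that for every $k\ge 30$, priced bribery remains NP-hard under this relaxation. For $4\le k\le 29$ we leave its status open.
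\end{abstract}

\section{Introduction}

Elections in which each voter names a few candidates are a common way for a group to reach a decision. Under $k$-Approval the $k$ named candidates each gain a point, and under $k$-Veto they each lose one. Much is known about how hard it is to influence such elections. In control, a chair adds, deletes, or replaces voters~\cite{btt,lor}. In bribery, an agent pays voters to change their votes~\cite{fhh}.

The complexity of these problems was determined by Lin~\cite{lin}, Erd\'elyi et al.~\cite{erd}, and others. Fitzsimmons and Hemaspaandra~\cite{fh} handled the last cases. They solved control by replacing voters for 2-Approval and priced bribery for 2-Veto by weighted matching, proved priced bribery for 3-Veto \np-complete, and asked how much further their algorithms extend. Table~\ref{tab} shows where hardness begins.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
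 & $k$-Approval & $k$-Veto\\ \hline
Bribery & 3 & 4\\
Priced bribery (\$Bribery) & 3 & 3\\
Control by replacing voters (CCRV) & 3 & 3\\
Control by adding voters (CCAV) & 4 & 3\\
Control by deleting voters (CCDV) & 3 & 4
\end{tabular}
\caption{With unweighted voters, each problem is \np-complete at the listed $k$ and in \p\ for smaller $k$ (see~\cite{lin,erd,fh}). We show that all ten listed cases are easy up to ties.}
\label{tab}
\end{table}

These results are stated for the nonunique-winner model, where the preferred candidate $p$ may share first place. Both~\cite{erd} and~\cite{fh} note that their proofs adapt to the unique-winner model. But such an adaptation changes the constructed election, typically by one point. So it leaves the following question unanswered.
\begin{quote}
Is it hard to distinguish elections in which $p$ can be made the unique winner from elections in which $p$ cannot even be made to tie?
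\end{quote}
If this can be done in polynomial time, we call the problem \emph{easy up to ties}. All of its difficulty then lies in the instances where the best affordable outcome is a shared first place. The treatment of ties is known to affect the complexity of election attacks (see, e.g.,~\cite{oeh}). To our knowledge, the present question, which lies between two hard problems, has not been studied.

The closest work on elections is by Keller, Hassidim, and Hazon~\cite{khh}. For a broad family of scoring rules including $k$-Approval, their randomized algorithm finds an unpriced bribery of size $\opt+\widetilde O(\sqrt{\opt})$. The closest rounding result is due to Kir\'aly, Lau, and Singh~\cite{kls}. Applied to our linear programs it loses $k-1$ points, which for $k=3$ can turn a victory into a defeat. An error of $k-2$ is known for $k$-partite set systems from work on apportionment~\cite{ccv,cmv}, but there the total number of chosen elements may change. Our systems are not partite, and we must keep both the number of voters and the score of $p$ exact. The recent discrepancy bound $3\sqrt{2\pi k}$ of Guo, Fang, and Lu~\cite{gfl} is the stronger tool for large $k$, but it cannot resolve a single point.

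Our contributions, all for unweighted voters, are as follows.
\begin{itemize}
\item We show that all ten cases in Table~\ref{tab} are easy up to ties, and that the control cases remain so with prices (Corollary~\ref{cor:ties}). More generally, for fixed $k\ge3$, if priced bribery or replacement can give $p$ a lead of $k-2$, then we can make $p$ a winner at no greater cost (Theorem~\ref{thm:main}). For $k=2$, this statement describes the exact algorithms of~\cite{fh}.
\item We obtain deterministic algorithms for 3-Approval-Bribery and 4-Veto-Bribery that bribe at most one voter more than necessary (Corollary~\ref{cor:plus}). This is best possible unless $\p=\np$.
\item These results rest on a rounding theorem for set systems of degree $d\ge3$. It exceeds capacities by at most $d-2$, meets two quotas exactly, and does not increase the cost (Theorem~\ref{thm:round}). The elements counted by one of the quotas must have degree less than $d$.
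\item We prove two limits. Unless $\p=\np$, the tie produced for 3-Veto-\$Bribery must sometimes involve a constant fraction of the candidates (Theorem~\ref{thm:many}). And for every $k\ge30$, priced bribery and priced replacement are \np-hard even up to ties (Theorem~\ref{thm:thirty}).
\end{itemize}

\section{Preliminaries}

An election $(C,V)$ has a set $C$ of candidates and a collection $V$ of unweighted voters. For our rules only the $k$ candidates that a voter approves or vetoes matter, and we say that the voter \emph{names} them. The winners are the candidates with the most approvals, respectively the fewest vetoes. Throughout, $k$ is fixed and $|C|>k$.

The candidates other than $p$ are its \emph{rivals}. The \emph{lead} of $p$ over a rival $c$ is the number of approvals of $p$ minus that of $c$, respectively the number of vetoes of $c$ minus that of $p$. The \emph{margin} of $p$ is its smallest lead. So $p$ is a winner if its margin is at least 0, and the unique winner if its margin is at least 1.

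\subsection{Election-Attack Problems}

Prices and budgets are nonnegative integers written in binary. For a function or vector $\pi$ and a set $X$, we write $\pi(X)$ for the sum of its values on $X$.

\prob{${\cal R}$-\$Bribery~\cite{fhh}}
{An election $(C,V)$, a price $\pi(v)$ for each voter, a candidate $p$, and a budget $B$.}
{Can $p$ be made an ${\cal R}$-winner by changing the votes of some $V'\subseteq V$ with $\pi(V')\le B$?}

\prob{${\cal R}$-\$CCRV~\cite{lor,fh}}
{An election $(C,V)$, unregistered voters $W$, a price for each voter in $V\cup W$, a candidate $p$, and a budget $B$.}
{Can $p$ be made an ${\cal R}$-winner by removing some $V'\subseteq V$ and adding some $W'\subseteq W$, where $|V'|=|W'|$ and $\pi(V')+\pi(W')\le B$?}

In \$CCAV the chair only adds voters, and in \$CCDV the chair only removes them~\cite{mf}. Without the dollar sign, each bribed, replaced, added, or deleted voter costs 1. These are special cases of the priced problems (for CCRV, use price 1 on $V$ and price 0 on $W$).

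For an instance of any of these problems, let $\opt_s$ be the least cost of an action that gives $p$ margin at least $s$, or $\infty$ if there is none. The problem is \emph{easy up to ties} if some polynomial-time algorithm accepts all instances with $\opt_1\le B$ and rejects all instances with $\opt_0>B$. Equivalently, some set in \p\ contains the unique-winner version of the problem and is contained in the nonunique-winner version. The problem is \emph{\np-hard up to ties} if it is \np-hard to distinguish these two kinds of instances.

\subsection{Packing}

A \emph{$d$-system} consists of a finite set $E$ partitioned into two possibly empty classes $P$ and $Q$, weights $w:E\to\mathbb Z$, integer quotas $n_P$ and $n_Q$, and sets $S_c\subseteq E$ with integer capacities $b_c$, for $c\in R$. Each element of $Q$ lies in at most $d$ of the sets, and each element of $P$ lies in at most $d-1$. In our main application the elements are voters, $P$ holds those who name $p$, and $S_c$ holds those who name the rival $c$.

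A \emph{fractional solution} is a vector $x\in[0,1]^E$ with
\[
x(P)=n_P,\qquad x(Q)=n_Q,\qquad x(S_c)\le b_c\quad(c\in R).
\]
Its weight is $w\cdot x=\sum_e w(e)x_e$. A set $Z\subseteq E$ is \emph{admissible} if $|Z\cap S_c|\le b_c+d-2$ for all $c$. A \emph{rounded solution} is an admissible set $Z$ with $|Z\cap P|=n_P$ and $|Z\cap Q|=n_Q$.

\section{Rounding with Error $d-2$}

\begin{theorem}\label{thm:round}
Let $d\ge3$. Given a $d$-system that has a fractional solution, we can compute in polynomial time a rounded solution whose weight is at most that of every fractional solution.
\end{theorem}

We start from iterative relaxation~\cite{bf,kls}, which fixes the integral coordinates of an optimal vertex and discards constraints that can no longer be violated. With error only $d-2$, this process can stall. Call a vertex $x$ of the polytope of fractional solutions \emph{stuck} if $E\neq\emptyset$, $0<x_e<1$ for all $e$, and $|S_c|\ge b_c+d-1$ for all $c$.

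The key observation is that a stuck vertex forces the quotas to be small. In fact they are so small that a partial solution can always be completed greedily. Let $Q^\circ$ consist of the elements of $Q$ that lie in at least one set $S_c$.

\begin{lemma}\label{lem:extend}
Let $d\ge3$, and consider a $d$-system with a stuck vertex. Then $Q^\circ\ne\emptyset$. Moreover, if $Z$ is admissible, $|Z\cap P|=n_P$, and $|Z\cap Q|<n_Q$, then $Z\cup\{e\}$ is admissible for some $e\in Q^\circ-Z$.
\end{lemma}

\begin{proof}
Let $x$ be the stuck vertex, let $m=|R|$, and let $j\in\{1,2\}$ be the number of nonempty classes. Since $b_c\ge x(S_c)\ge0$, every $S_c$ is nonempty. Hence $b_c\ge1$ and $|S_c|\ge d$. Since the quotas are integers, a nonempty class has at least two elements and quota at least 1.

None of the bounds $0\le x_e\le1$ is tight. So the matrix whose rows are the incidence vectors of the sets and of the nonempty classes has rank $|E|$. This gives
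\begin{equation}\label{eq:rank}
m\ge |P|+|Q|-j.
\end{equation}
It also gives $|Q-Q^\circ|\le1$, since two elements of $Q-Q^\circ$ would have equal columns.

Suppose that $Q^\circ=\emptyset$. Then $|Q|\le1$, so $Q=\emptyset$ and $m\ge|P|-1\ge1$. Counting incidences, $d(|P|-1)\le dm\le(d-1)|P|$, and so $|P|\le d$. But then every $S_c$ equals $P$, and the matrix has rank $1<|E|$. Thus $Q^\circ\neq\emptyset$.

\medskip\noindent{\bf The sets are not too large.}
Put $a_c=|S_c|-b_c-(d-1)\ge0$, $\alpha=\sum_c a_c$, and $y_e=1-x_e>0$. Since $y(S_c)\ge|S_c|-b_c$,
\[
(d-1)m+\alpha\ \le\ \sum_c y(S_c)\ \le\ d(|Q|-n_Q)+(d-1)(|P|-n_P).
\]
If $Q\ne Q^\circ$, the second inequality is strict. The two outer expressions are integers, so in either case we may subtract $|Q-Q^\circ|$ from the right-hand side. Together with~\eqref{eq:rank}, this yields
\begin{equation}\label{eq:alpha}
\alpha\ \le\ |Q^\circ|-n_Q-(d-1)(n_P+n_Q-j).
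\end{equation}

\noindent{\bf Few sets are full.}
Call $S_c$ \emph{full} if $|Z\cap S_c|=b_c+d-2$. Let $\sigma$ be the number of full sets, and let $z=|Z|$. We claim that
\begin{equation}\label{eq:sigma}
\sigma\ \le\ (d-1)(z+1-j)\ \le\ (d-1)(n_P+n_Q-j).
\end{equation}
The second inequality holds because $z<n_P+n_Q$. For the first, note that a full set contains at least $d-1\ge2$ elements of $Z$, and that $d<(d-1)^2$.
\begin{itemize}
\item If $j=1$, then $(d-1)\sigma\le dz\le(d-1)^2z$, as required.
\item If $j=2$, then $Z$ contains an element of $P$. If $z=1$, no set is full. If $z\ge2$, then
\[
(d-1)\sigma\le d(z-1)+(d-1)<(d-1)^2(z-1)+(d-1),
\]
and so the integer $\sigma$ is at most $(d-1)(z-1)$.
\end{itemize}

\noindent{\bf Some element can be added.}
A full set $S_c$ has exactly $a_c+1$ elements outside $Z$. By~\eqref{eq:alpha} and~\eqref{eq:sigma}, at most $\alpha+\sigma\le|Q^\circ|-n_Q$ elements outside $Z$ lie in a full set. But $|Q^\circ-Z|\ge|Q^\circ|-n_Q+1$. So some $e\in Q^\circ-Z$ lies in no full set, and $Z\cup\{e\}$ is admissible.
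\end{proof}

The lemma lets us treat a heaviest element of $Q^\circ$ as an unconstrained placeholder, and later exchange it for an element that fits. This step is in the spirit of fractional local ratio~\cite{bar}, which Chan and Lau~\cite{cl} combined with the structure of vertices for hypergraph matching.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The algorithm is recursive. If $E=\emptyset$, return $\emptyset$. Otherwise compute a minimum-weight vertex $x$ and use the first rule that applies.
\begin{enumerate}
\item \emph{Some $x_e$ is 0 or 1.} Delete $e$, and subtract $x_e$ from the quota of its class and from the capacity of each set containing it. Recurse, and add $e$ to the result if $x_e=1$.
\item \emph{Some set has $|S_c|\le b_c+d-2$.} Discard its constraint and recurse.
\item \emph{The vertex $x$ is stuck.} Let $e_0$ be an element of $Q^\circ$ of maximum weight $\theta$. Remove $e_0$ from all sets $S_c$, but keep it in $Q$. Recurse with the weights $w'(e)=\min(w(e),\theta)$ on $Q$ and $w'(e)=w(e)$ on $P$, obtaining $Z'$. Let
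\[
D=\{e\in Z' : e=e_0\text{ or }w'(e)<w(e)\}.
\]
Starting from $Z'-D$, apply Lemma~\ref{lem:extend} to the unmodified system $|D|$ times, and return the resulting set $Z$.
\end{enumerate}
Each rule makes one recursive call and decreases $|E|+|R|+\sum_c|S_c|$, so the running time is polynomial. In each case $x$, or its restriction, is a fractional solution of the new system. Correctness of rules 1 and 2 follows directly by induction.

Consider rule 3. By induction, $w'(Z')\le w'\cdot x\le w\cdot x$. The set $Z'-D$ avoids $e_0$, so it is admissible in the unmodified system. It meets the quota of $P$ and is $|D|$ elements short of the quota of $Q$. So the lemma applies each time, and $Z$ is a rounded solution. Every element of $D$ has $w'$-weight $\theta$, every added element has $w$-weight at most $\theta$, and $w=w'$ on $Z'-D$. Therefore $w(Z)\le w'(Z')\le w\cdot x$.
\end{proof}

\begin{example}
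Let $d=3$, $P=\emptyset$, $Q=\{1,\dots,5\}$, and $n_Q=2$. The sets are the four 3-element subsets of $\{1,2,3,4\}$, each with capacity 1. Element 5 has weight 1, and the others have weight 0. The unique optimum is $(\frac13,\frac13,\frac13,\frac13,\frac23)$, and it is stuck. Rule 3 frees element 1, say, and lowers the weight of element 5 to 0. If the recursion returns $\{1,5\}$, then both elements are taken out and two elements of $\{1,2,3,4\}$ are put in. The result has weight 0 and exceeds no capacity by more than 1.
\end{example}

\section{The First Hard Cases Are Easy up to Ties}

\begin{theorem}\label{thm:main}
Consider one of the following problems, and assume that $d\ge3$.
\begin{enumerate}
\item \$CCRV, \$CCAV, \$CCDV, or \$Bribery for $k$-Approval or $k$-Veto, with $d=k$.
\item $k$-Approval-\$CCAV, $k$-Veto-\$CCDV, or unpriced $k$-Veto-Bribery, with $d=k-1$.
\end{enumerate}
There is a polynomial-time algorithm that, whenever $\opt_{d-2}<\infty$, finds an action of cost at most $\opt_{d-2}$ that makes $p$ a winner.
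\end{theorem}

\begin{proof}
{\bf Control with $d=k$.}
Let $E$ be the voters whose participation the chair decides. This is $V\cup W$ for replacing, $W$ for adding, and $V$ for deleting. We describe an action by a set $Z\subseteq E$. For Approval, $Z$ is the set of voters of $E$ who are present in the final election. For Veto, it is the set of those who are absent.

For adding and deleting, every $Z$ is legal. For replacing, $Z$ is legal exactly when $|Z|=|V|$ (Approval) or $|Z|=|W|$ (Veto). The cost of $Z$ is $w(Z)$ plus a constant, where for Approval $w=-\pi$ on $V$ and $w=\pi$ on $W$, and for Veto the signs are reversed.

Let $P$ be the voters in $E$ who name $p$, let $Q=E-P$, and for each rival $c$ let $S_c$ be the voters in $E$ who name $c$. Elements of $P$ lie in $k-1$ sets and elements of $Q$ lie in $k$ sets. Let $g_c$ be the lead of $p$ over $c$ in the election described by the empty set. Under both rules, the lead after action $Z$ is
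\[
g_c+|Z\cap P|-|Z\cap S_c|.
\]
For each pair $(n_P,n_Q)$ with $0\le n_P\le|P|$ and $0\le n_Q\le|Q|$ whose sum is a legal size, form the $d$-system with
\[
b_c=g_c+n_P-(d-2).
\]
Apply Theorem~\ref{thm:round} to each of these systems that has a fractional solution, and return the cheapest result. Every rounded solution is a legal action after which all leads are nonnegative. An action attaining $\opt_{d-2}$ is a fractional solution for its own pair of quotas. So the returned action costs at most $\opt_{d-2}$.

\medskip\noindent{\bf Control with $d=k-1$.}
In $k$-Approval-\$CCAV the set $Z$ consists of the added voters, and in $k$-Veto-\$CCDV it consists of the deleted voters. Dropping from $Z$ a voter who does not name $p$ lowers no lead and does not raise the cost. So we may restrict $E$ to the voters who name $p$, each of whom lies in $k-1$ sets. Take $Q=E$, $P=\emptyset$, and $b_c=g_c+n_Q-(d-2)$, and argue as before.

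\medskip\noindent{\bf Priced bribery.}
As observed in~\cite{fh} for 2-Approval, \$Bribery is the special case of \$CCRV in which $W$ contains $|V|$ voters of price 0 for each $k$-subset of $C$. Since $k$ is fixed, $W$ has polynomial size.

\medskip\noindent{\bf Unpriced $k$-Veto-Bribery.}
Let $v_c$ be the initial number of vetoes of candidate $c$, and let $V_p$ be the voters who veto $p$. Bribing all of $V_p$ makes $p$ a winner at cost $v_p$. This suffices unless $\ell=\opt_{k-3}$ is less than $v_p$, so assume that it is.

We may assume that a bribery attaining $\ell$ gives no veto to $p$, since such a veto can be moved to a rival. We may also assume that it bribes only voters in $V_p$. Indeed, suppose that it bribes $u\notin V_p$. Choose an unbribed $v\in V_p$, give $v$ the new vote of $u$, and restore the old vote of $u$. Then $p$ loses one veto and each rival loses at most one, so the margin does not drop.

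Let $Q=V_p$ and $n_Q=\ell$. Let $P$ contain $\ell$ tokens for each rival, and let $n_P=(|C|-1-k)\ell$. Like the bribe-edges of~\cite{fh}, a chosen token stands for a new veto that is \emph{not} given to its rival. Let $S_c$ consist of the tokens of $c$ and the voters in $V_p$ who veto $c$. Set all weights to 0 and
\[
b_c=v_c-v_p+2\ell-(k-3).
\]
This is a $(k-1)$-system.

Suppose that $Z$ meets both quotas, and let $r_c$ be the number of tokens of $c$ outside $Z$. Then $0\le r_c\le\ell$ and $\sum_c r_c=k\ell$. List each rival $c$ consecutively $r_c$ times, and deal this list cyclically to the $\ell$ voters in $Z\cap Q$. Each voter receives $k$ distinct rivals, so this is a bribery. After it, the lead of $p$ over $c$ is $v_c-v_p+2\ell-|Z\cap S_c|$. Conversely, the bribery attaining $\ell$ determines a set $Z$ that meets the quotas and whose leads are given by the same formula. So the system has a fractional solution, and every rounded solution makes $p$ a winner.

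The algorithm builds this system for each value $0,\dots,v_p-1$ in place of $\ell$ and rounds the first one that has a fractional solution. If there is none, it bribes all of $V_p$.
\end{proof}

\begin{corollary}\label{cor:ties}
All ten cases in Table~\ref{tab} are easy up to ties. The six control cases remain so with prices.
\end{corollary}

\begin{proof}
Each case falls under Theorem~\ref{thm:main} with $d=3$. Accept if and only if the algorithm returns an action of cost at most $B$ that makes $p$ a winner.
\end{proof}

In general $\opt_1$ can be much larger than $\opt_0$, so Theorem~\ref{thm:main} does not approximate $\opt_0$. For unpriced bribery, however, one more bribe buys one more point.

\begin{corollary}\label{cor:plus}
In polynomial time we can make $p$ a winner by bribing at most $\opt_0+k-2$ voters in $k$-Approval-Bribery for $k\ge3$, and at most $\opt_0+k-3$ voters in $k$-Veto-Bribery for $k\ge4$. For 3-Approval and 4-Veto this is $\opt_0+1$.
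\end{corollary}

\begin{proof}
Let $s=k-2$ for Approval and $s=k-3$ for Veto. Call a voter an \emph{opponent} if the voter does not approve $p$, respectively vetoes $p$. Let $t$ be the number of opponents. We can make $p$ a winner by bribing all of them, which suffices if $t\le\opt_0+s$.

Otherwise, an optimal bribery leaves at least $s$ opponents untouched. Bribe $s$ of them to approve $p$ in place of one rival, respectively to veto a further rival in place of $p$. Each such change raises the margin by at least 1. So $\opt_s\le\opt_0+s$, and Theorem~\ref{thm:main} applies. We return the smaller of the two briberies.
\end{proof}

\section{Large Ties Are Unavoidable}

Our algorithm may leave $p$ tied with many rivals. We now show that for 3-Veto-\$Bribery this cannot be prevented. We will use the following reduction both here and in the next section.

A \emph{packing instance of degree $k$} consists of a set $E$, sets $S_c\subseteq E$ with capacities $b_c\in\{0,\dots,|E|\}$, and a target $N\in\{1,\dots,|E|\}$, where each element lies in at most $k$ sets. It is \emph{solvable} if some $Z\subseteq E$ with $|Z|=N$ has $|Z\cap S_c|\le b_c$ for all $c$.

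\begin{lemma}\label{lem:red}
Fix $k\ge3$, and let ${\cal R}$ be $k$-Approval or $k$-Veto. From a packing instance of degree $k$ we can construct in polynomial time an instance of ${\cal R}$-\$Bribery that has a candidate $c$ for each set $S_c$ and satisfies the following.
\begin{enumerate}
\item If the packing instance is solvable, then $\opt_1\le B$.
\item If a bribery within the budget makes $p$ a winner, then some $Z\subseteq E$ with $|Z|\ge N-k-1$ has $|Z\cap S_c|\le b_c+1$ for each $c$ that ties with $p$, and $|Z\cap S_c|\le b_c$ for each other $c$.
\end{enumerate}
For $k$-Veto there are only $2k+1$ further candidates.
\end{lemma}

\begin{proof}
Each $e\in E$ becomes a voter of price 1 who names the candidates $c$ with $e\in S_c$, together with enough auxiliary candidates to reach $k$. All other voters are \emph{padding voters} of price $B+1$.

\medskip\noindent{\bf $k$-Veto.}
Let $B=N$ and $L=|E|$. The further candidates are $p$, $k$ sinks, and $k$ fillers. The element voters use fillers as their auxiliary candidates. Add $L+1$ padding voters who veto all fillers. Then add padding voters, each vetoing one nonfiller and $k-1$ fillers, until $p$ has $L$ vetoes, each $c$ has $L+1+b_c$, and each sink has $L+1-N$.

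If $Z$ solves the packing instance, bribe its voters to veto the sinks. Every rival then has at least $L+1$ vetoes, so $p$ is the unique winner.

Now suppose that bribing $Z_0\subseteq E$, with $|Z_0|\le N$, makes $p$ a winner. Since $p$ keeps at least $L$ vetoes, each sink receives at least $N-1$ new ones. So $|Z_0|\ge N-1$, and the numbers $r_c$ of new votes that veto $c$ satisfy $\sum_c r_c\le k$. Candidate $c$ ends with $L+1+b_c-|Z_0\cap S_c|+r_c$ vetoes. This is at least $L$, and it is at least $L+1$ if $c$ does not tie with $p$. To obtain $Z$, go through the sets $S_c$ and delete from $Z_0$ either $r_c$ elements of $S_c$ or all that remain, whichever is fewer.

\medskip\noindent{\bf $k$-Approval.}
Let $B=|E|-N$ and $L=|E|+2$. The auxiliary candidates are dummies, each approved by only one voter. Add $L$ padding voters approving $p$, and $L+B-1-b_c$ padding voters approving each $c$, each with $k-1$ new dummies. Add $(k-1)B$ more dummies whom nobody approves.

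If $Z$ solves the packing instance, bribe each voter of $E-Z$ to approve $p$ and $k-1$ unused dummies. Then $p$ has $L+B$ points, and every rival has fewer. Conversely, after any bribery within the budget, let $Z$ be the set of unbribed element voters. Then $|Z|\ge N$, $p$ has at most $L+B$ points, and $c$ has at least $L+B-1-b_c+|Z\cap S_c|$. This gives the second property.
\end{proof}

\begin{theorem}\label{thm:many}
There is a constant $\gamma>0$ such that it is \np-hard to distinguish instances of 3-Veto-\$Bribery with $\opt_1\le B$ from instances in which every bribery within the budget that makes $p$ a winner leaves more than $\gamma|C|$ winners.
\end{theorem}

\begin{proof}
An instance of 3-Dimensional Matching has three disjoint sets of $q$ points and a set $E$ of triples, each with one point from each set. Petrank~\cite{pet} showed that for some $\gamma_0>0$ it is \np-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\gamma_0)q$ disjoint triples. We may assume that $|E|\ge q$ and, by taking disjoint copies, that $q>7+16/\gamma_0$.

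For each point $c$, let $S_c$ be the triples containing it and let $b_c=1$. Let $N=q$, and apply Lemma~\ref{lem:red} with $k=3$. Then $|C|=3q+7$. In the first case, $\opt_1\le B$. In the second case, suppose that a bribery within the budget makes $p$ one of $t$ winners. From the set $Z$ given by the lemma, delete at most one triple for each point that ties with $p$, so that the remaining triples are disjoint. This shows that $q-4-t\le(1-\gamma_0)q$. Hence $t\ge\gamma_0q-4>(\gamma_0/4)|C|$.
\end{proof}

\section{How Far the Boundary Moves}

One might suspect that allowing ties makes bribery easy for every fixed $k$. It does not, unless $\p=\np$.

\begin{theorem}\label{thm:thirty}
For every $k\ge30$, \$Bribery and \$CCRV are \np-hard up to ties for both $k$-Approval and $k$-Veto.
\end{theorem}

Hardness under additive slack is known for set discrepancy~\cite{cnn}. Here we also need each element to lie in a small, explicit number of sets. We represent a truth value by many elements, so that an error of 1 in a large set is negligible. The difficulty is to stop a solution from mixing the two truth values evenly. The next lemma does this, and we prove it in the appendix.

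Let $T$ and $F$ be disjoint sets of size $M$. A \emph{layer} is a partition of $T\cup F$ into blocks, each with six elements of $T$ and six elements of $F$.

\begin{lemma}\label{lem:gadget}
There is an $\varepsilon>0$ such that for every sufficiently large multiple $M$ of 6 there are 29 layers with the following property. If $Z\subseteq T\cup F$ has at most seven elements in each block and $|Z|\ge(1-\varepsilon)M$, then $\min(|Z\cap T|,|Z\cap F|)<(\frac13-\varepsilon)M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:thirty}]
Since \$Bribery is a special case of \$CCRV, it suffices to treat \$Bribery. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Feige~\cite{fei} showed that for some $\gamma_1\in(0,1)$ it is \np-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\gamma_1$ fraction of the clauses. We may assume that the number $n$ of variables exceeds $k+1$.

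Fix $\varepsilon$, $M$, and the layers from Lemma~\ref{lem:gadget}, with $\varepsilon M\ge18/\gamma_1$. These do not depend on the formula, so the reduction is deterministic.

\medskip\noindent{\bf The packing instance.}
For each variable $u$ take four disjoint sets $T_u,F_u,T'_u,F'_u$ of $M$ new elements each, and let $E_u$ be their union. The target is $N=2Mn$, and the sets are as follows.
\begin{itemize}
\item For each $u$, the blocks of a copy of the 29 layers on $T_u\cup F_u$, each with capacity 6.
\item For each $u$, the sets $T_u\cup F'_u$, $F_u\cup T'_u$, and $T'_u\cup F'_u$, each with capacity $M$.
\item For each clause, a set with capacity $2M$. It is the union of $F'_u$ over the positive literals $u$ of the clause and of $T'_u$ over its negative literals $\neg u$.
\end{itemize}
Elements of $T_u\cup F_u$ lie in 30 sets, and all other elements lie in at most 7. So we can apply Lemma~\ref{lem:red}.

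\medskip\noindent{\bf Correctness.}
Given a satisfying assignment, choose $T_u\cup T'_u$ for each true $u$ and $F_u\cup F'_u$ for each false $u$. This solves the packing instance, and so $\opt_1\le B$.

Now suppose that every assignment falsifies at least a $\gamma_1$ fraction of the $5n/3$ clauses. Let $Z$ exceed no capacity by more than 1. We will show that $|Z|\le N-n$. Since $n>k+1$, Lemma~\ref{lem:red} then gives $\opt_0>B$.

The sets $T_u\cup F'_u$ and $F_u\cup T'_u$ partition $E_u$, so $|Z\cap E_u|\le2M+2$. Call $u$ \emph{good} if $|Z\cap E_u|\ge2M-\varepsilon M/2$. For a good $u$, the bound on $T'_u\cup F'_u$ gives
\[
|Z\cap(T_u\cup F_u)|\ge M-\varepsilon M/2-1\ge(1-\varepsilon)M.
\]
So by Lemma~\ref{lem:gadget}, $Z$ has fewer than $(\frac13-\varepsilon)M$ elements in $F_u$ or in $T_u$. In the first case set $u$ to true. The bound on $T_u\cup F'_u$ then gives
\[
|Z\cap T'_u|>2M-\varepsilon M/2-(M+1)-(\tfrac13-\varepsilon)M\ge\tfrac23M+1.
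\]
Otherwise set $u$ to false. By symmetry, $|Z\cap F'_u|>\frac23M+1$. Set the remaining variables arbitrarily.

If a falsified clause had three good variables, its set would contain more than $2M+3$ elements of $Z$. So every falsified clause has a variable that is not good. Each variable occurs in five clauses, and thus at least $\gamma_1n/3$ variables are not good. It follows that
\[
|Z|\le(2M+2)n-\frac{\gamma_1n}{3}\cdot\frac{\varepsilon M}{2}\le N-n.\qedhere
\]
\end{proof}

\section{Conclusion}

For unweighted $k$-Approval and $k$-Veto elections, the first \np-complete cases of bribery and of control by replacing, adding, or deleting voters are hard only on instances where the two winner models disagree. If an outright victory is affordable, then at least a shared victory can be found efficiently. For 3-Veto-\$Bribery the tie may have to be large, and for $k\ge30$ priced bribery is hard even up to ties.

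We have not determined where this change happens. For priced bribery the values $4\le k\le29$ remain open, and we do not expect 30 to be optimal. A natural next step is to decide whether Theorem~\ref{thm:round} holds for $d=4$ with error 1.

\appendix

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gadget}}

We choose the layers at random and take a union bound. For integers $y$, let $f(y)=(3/2)^y$ if $y\le1$ and $f(y)=0$ otherwise. For $a,b\in[0,1]$, let
\[
\rho(a,b)=\mathbb E\,f(X_1+X_2-6),
\]
where $X_1\sim\Bin(6,a)$ and $X_2\sim\Bin(6,b)$ are independent.

\medskip\noindent{\bf One block.}
We first show that $\rho(a,1-a)<0.747$ for $\frac13\le a\le\frac23$. In this case $X_1+X_2-6$ is a sum of six independent variables, each of which equals 1 with probability $a(1-a)$, equals $-1$ with the same probability, and equals 0 otherwise. Let $\lambda=4a(1-a)\ge8/9$. Each such variable can be generated by drawing from $\Bin(2,\frac12)-1$ with probability $\lambda$ and taking 0 otherwise. Hence $\rho(a,1-a)=\mathbb E\,h_J$, where $J\sim\Bin(6,\lambda)$ and
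\[
h_j=4^{-j}\sum_{i=0}^{j+1}\binom{2j}{i}(3/2)^{i-j}.
\]
Direct evaluation gives the following upper bounds $\bar h_j\ge h_j$.
\[
\begin{array}{c|ccccccc}
j&0&1&2&3&4&5&6\\ \hline
\bar h_j&1.042&1.042&0.945&0.867&0.807&0.758&0.718\\
\binom6j8^j&1&48&960&10240&61440&196608&262144
\end{array}
\]
Since $\bar h_j$ is nonincreasing in $j$, $\mathbb E\,\bar h_J$ is largest at $\lambda=8/9$. There it equals
\[
9^{-6}\sum_{j=0}^6\binom6j8^j\,\bar h_j<\frac{396667}{531441}<0.747.
\]

\noindent{\bf Choosing $\varepsilon$.}
Let $K_\varepsilon$ be the set of $(a,b)\in[0,1]^2$ with $a,b\ge\frac13-\varepsilon$ and $1-\varepsilon\le a+b\le1$. By continuity and compactness, $\rho\le3/4$ on $K_\varepsilon$ for all small $\varepsilon>0$. Also, $4^6(3/4)^{29}=3^{29}/2^{46}<1$, since $3^{29}<6.9\cdot10^{13}<2^{46}$. So we can fix $\varepsilon>0$ such that $\rho\le3/4$ on $K_\varepsilon$ and
\[
\tau=4\,(3/2)^{29\varepsilon}(3/4)^{29/6}<1.
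\]
Call $Z$ \emph{critical} if $|Z\cap T|=aM$ and $|Z\cap F|=bM$ with $(a,b)\in K_\varepsilon$. A set that violates the property in the lemma has a critical subset: while it has more than $M$ elements, delete one from a larger side. So it suffices to find 29 layers such that every critical set has at least eight elements in some block.

\medskip\noindent{\bf The union bound.}
Generate a random layer by applying independent uniform permutations of $T$ and $F$ to a fixed layer. Fix a critical set $Z$ with densities $(a,b)$, and let $\eta$ be the probability that $Z$ has at most seven elements in each block of the random layer. By symmetry, $\eta$ is also the probability that a uniformly random set with $aM$ elements of $T$ and $bM$ elements of $F$ has at most seven elements in each block of the fixed layer.

Let $Y$ contain each element of $T$ with probability $a$ and each element of $F$ with probability $b$, all independently. The integers $aM$ and $bM$ are modes of the two binomial distributions. So with probability at least $(M+1)^{-2}$, $Y$ has exactly these numbers of elements in $T$ and $F$, and conditioned on this it is uniform. Let $\Phi$ be the product of $f(|Y\cap S|-6)$ over the $M/6$ blocks $S$ of the fixed layer. Then
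\[
\mathbb E\,\Phi=\rho(a,b)^{M/6}\le(3/4)^{M/6}.
\]
If $Y$ has the two prescribed sizes and at most seven elements in each block, then $\Phi=(3/2)^{|Z|-M}\ge(3/2)^{-\varepsilon M}$. By Markov's inequality,
\[
\eta\le(M+1)^2(3/2)^{\varepsilon M}(3/4)^{M/6}.
\]
Now take 29 independent random layers. There are at most $4^M$ critical sets. The probability that one of them has at most seven elements in every block is therefore at most $(M+1)^{58}\tau^M$, which is less than 1 for all sufficiently large $M$.\qed

\end{document}
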